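\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Modified log-Sobolev inequality for large networks.]{Modified log-Sobolev inequality for feed-forward lattices of spiking neurons: a transition between dimensions one and two.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{modified log-Sobolev inequality, neuron networks, pure jump Markov processes, lattice trees}
\subjclass[2020]{60K35, 26D10, 60J27}

\begin{abstract}
We ask how the best constant in the modified log-Sobolev inequality for the semigroup of the compact pure jump Galves--L\"ocherbach process depends on the number $N$ of neurons. The time is fixed, and the intensity is bounded above and away from zero. For networks of bounded degree the constant is $O(\log N)$ and the Poincar\'e constant is bounded, whatever the strength of the interaction. For feed-forward networks with equal weights on boxes of $\Z^d$, started in the support of the invariant measure, we find the exact order: the constant is bounded for $d=1$ and of order $\log N$ for $d\geq2$. Without a bound on the degree it can be exponential in $N$.
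\end{abstract}

\maketitle

\section{Introduction}

We consider a pure jump version of the model of interacting neurons of Galves and L\"ocherbach \cite{G-L}. A neuron that spikes is reset to zero, so the jumps of neighbouring neurons do not commute. For this reason the usual semigroup proof (see \cite{A-L}) of the modified log-Sobolev inequality
\begin{equation}\label{MLS}
P_t\left(f\log\frac{f}{P_tf(x)}\right)(x)\leq \CC\, P_t\left(\frac{\Gamma(f,f)}{f}\right)(x),\qquad f>0,
\end{equation}
does not apply. Hodara and Papageorgiou \cite{H-P} obtained Poincar\'e type inequalities for this semigroup that involve time integrals of the carr\'e du champ. Papageorgiou \cite{P} proved a version of (\ref{MLS}) with $N+N^2$ additional terms, in which the carr\'e du champ is evaluated after one or two further spikes. The constants in both papers come from the finiteness of the state space, and their dependence on the number $N$ of neurons is not determined.

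Our aim is to find this dependence for (\ref{MLS}) itself. If each neuron has few synapses, then in a fixed time it influences few others, and one might expect a constant independent of $N$, as for a product measure. For feed-forward lattices we show that this is right in dimension one and wrong in every higher dimension, where the constant is of order $\log N$. The logarithm is present even when the intensity is constant, that is, when the neurons spike independently.

\subsection{The model.}
There are $N\geq2$ neurons, with membrane potentials $x=(x^1,\dots,x^N)\in[0,m]^N$. Given weights $W_{j\to i}\geq0$, a spike of neuron $j$ replaces $x$ by $\Delta_jx$. The pure jump Markov process (PJMP) $X_t$ has generator
\begin{equation}\label{gen}
\Ge f=\sum_{j=1}^N\phi_j\nabla_jf,\qquad
(\Delta_jx)^i=\begin{cases}0&i=j,\\ x^i+W_{j\to i}&i\neq j,\ x^i+W_{j\to i}\leq m,\\ x^i&\text{otherwise,}\end{cases}
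\end{equation}
where $\nabla_jf=f\circ\Delta_j-f$ and $\phi_j(x)=\phi(x^j)$. About the intensity we assume only that
\begin{equation}\label{phi}
0<\delta\leq\phi\leq M.
\end{equation}
Only finitely many configurations can be reached from a given one. If all neurons spike in a given order, the result does not depend on the starting point. Hence there is a single recurrent class $D$, the support of the invariant measure.

We say that $j\to i$ is a synapse if $j\ne i$ and $0<W_{j\to i}\leq m$. Let $V_j$ consist of $j$ and the targets of its synapses. Write $i\sim j$ if $V_i\cap V_j\neq\emptyset$. Then
\begin{equation}\label{comm}
\Delta_i\Delta_j=\Delta_j\Delta_i\quad\text{and}\quad\phi_i\circ\Delta_j=\phi_i\qquad\text{whenever } i\not\sim j.
\end{equation}
We set $\kappa=M\max_i\#\{j:j\sim i\}\leq NM$. If every neuron has at most $p$ incoming and $p$ outgoing synapses, then $\kappa\leq(p+1)^2M$.

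The \emph{feed-forward lattice} of dimension $d$ has the $N=L^d$ neurons $\{0,\dots,L-1\}^d$, where $L\geq2$. Its synapses are $v\to v+e_1,\dots,v\to v+e_d$, whenever both ends are in the box, and they all have the same weight $w\in(0,m]$.

\subsection{Main results.}
We write $P_tf(x)=\E^xf(X_t)=\sum_y\pi_t(x,y)f(y)$ and
\[\Gamma(f,f)=\frac12\sum_j\phi_j(\nabla_jf)^2,\qquad \Ent_\nu f=\nu\left(f\log\frac{f}{\nu(f)}\right).\]
Let $\CC(t,x)$ be the smallest constant for which (\ref{MLS}) holds.

\begin{theorem}\label{thmLat}
Let the PJMP (\ref{gen})--(\ref{phi}) be the feed-forward lattice of dimension $d$, and let $t>0$. There is a constant $A$, depending only on $t,d,\delta,M$ and $m/w$, such that for every $L\geq2$ and every $x\in D$,
\begin{align*}
A^{-1}&\leq\CC(t,x)\leq A&&\text{if }d=1,\\
A^{-1}\log N&\leq\CC(t,x)\leq A\log N&&\text{if }d\geq2.
\end{align*}
\end{theorem}

The logarithm is caused by the resets. Through them a configuration records the order in which neighbouring neurons last spiked. A prescribed order along a path of $n$ neurons has probability about $1/n!$, and so it carries entropy $n\log n$. On the line such a run grows only at its tip, and the right hand side of (\ref{MLS}) detects it there. In the plane the run can be followed by a tree that can be grown in $n!/C^n$ ways, and it is then hidden at a cost of order $n$.

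Lattice trees with this property were first constructed by Bouch \cite{Bo} (see also \cite{Ta}). He used them to show that Araki's theorem \cite{Ar} on the analyticity in time of quantum spin chains fails in dimension two. We need an oriented version, which we construct directly.

The upper bound for $d\geq2$ is a case of the following general estimate.

\begin{theorem}\label{thmUp}
For every PJMP (\ref{gen})--(\ref{phi}), every $x\in[0,m]^N$ and every $t>0$,
\[\CC(t,x)\leq 3te^{6\kappa t}\log\frac{5NM}{\delta}.\]
\end{theorem}

The proof rests on a sweeping out relation that involves neither $N$ nor additional terms. It shows in particular that the Poincar\'e constant is bounded on all the lattices of Theorem \ref{thmLat}.

\begin{corollary}\label{corP}
For every PJMP (\ref{gen})--(\ref{phi}), every $t>0$, every $f>0$ and every real $g$,
\[\Gamma(\sqrt{P_tf},\sqrt{P_tf})\leq2e^{6\kappa t}P_t\Gamma(\sqrt f,\sqrt f),\qquad
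P_tg^2-(P_tg)^2\leq2te^{6\kappa t}P_t\Gamma(g,g).\]
\end{corollary}

The second inequality could also be obtained by localising the completion of squares with which Lin and Yau \cite{L-Y} bounded the curvature of graphs. For the entropy this approach fails, since the corresponding curvature is unbounded below already on small trees \cite{W-Z}. We complete the square for the triangular discrimination $(b-a)^2/(a+b)$ of Le Cam (see \cite{To}), which is comparable to $(\sqrt b-\sqrt a)^2$. We then pay the logarithm of the smallest transition probability. A loss of the same form occurs for stationary measures in \cite{S-T-Y} and \cite{S-Y}.

Since $\kappa\leq NM$, the constant is at most exponential in $N$ for any network. This order is attained, so a restriction on the network is necessary.

\begin{proposition}\label{propExp}
For every $t>0$ there are $c>0$ and networks with $\phi\equiv1$ and $N$ arbitrarily large, such that $\CC(t,x)\geq e^{cN}$ for some $x\in D$.
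\end{proposition}

All these results concern a fixed time. Our constants are not uniform as $t\to\infty$, and we make no claim about the invariant measure.

The paper is arranged as follows. Section \ref{secUp} contains the proofs of Theorem \ref{thmUp} and Corollary \ref{corP}, which use only (\ref{phi}) and (\ref{comm}). In Section \ref{secLine} we remove the logarithm on the line. The lower bounds of Theorem \ref{thmLat} and Proposition \ref{propExp} are shown in Section \ref{secLow}.

\section{proof of the modified log-Sobolev inequality.}\label{secUp}

\subsection{Technical results.}
We use two known inequalities. Let $p_n(\lambda)=e^{-\lambda}\lambda^n/n!$. By Bobkov and Ledoux \cite{B-L}, every bounded positive sequence $(a_n)$ satisfies
\begin{equation}\label{BL}
\Ent_{p(\lambda)}a\leq\lambda\sum_{n\geq0}p_n(\lambda)\frac{(a_{n+1}-a_n)^2}{a_n}.
\end{equation}
By Diaconis and Saloff-Coste \cite[Theorem A.1]{D-SC}, a probability $q$ on a finite set, with smallest weight $q_*\in(0,1/2)$, satisfies
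\begin{equation}\label{DSC}
\Ent_qg\leq\frac{\log(1/q_*-1)}{1-2q_*}\Var_q\sqrt g,\qquad g>0.
\end{equation}

For $a,b>0$ and $f>0$, define
\[H(a,b)=\frac{(b-a)^2}{a+b},\qquad\theta_i(f)=\phi_iH(f,f\circ\Delta_i),\qquad\Theta(f)=\sum_i\theta_i(f).\]
Since $a+b\leq(\sqrt a+\sqrt b)^2\leq2(a+b)$, we have
\begin{equation}\label{compare}
2\Gamma(\sqrt f,\sqrt f)\leq\Theta(f)\leq4\Gamma(\sqrt f,\sqrt f),\qquad\Theta(f)\leq\frac{2\Gamma(f,f)}f.
\end{equation}
For real $\rho$, the linear form $\ell_\rho(a,b)=2\rho(b-a)-\rho^2(a+b)$ satisfies
\begin{equation}\label{square}
\ell_\rho(a,b)=H(a,b)-(a+b)\Big(\rho-\frac{b-a}{a+b}\Big)^2,\qquad a,b>0.
\end{equation}
Thus $H=\max_\rho\ell_\rho$, and $H$ is convex. Finally let $\Lambda=5NM$ and $Q=I+\Ge/\Lambda$. This is a Markov operator, and $P_t=\sum_np_n(\Lambda t)Q^n$.

\begin{lemma}\label{oneStep}
For every $f>0$,
\[\Theta(Qf)\leq Q\Theta(f)+\frac{6\kappa}\Lambda\Theta(f).\]
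\end{lemma}

\begin{proof}
Fix $x$ and $i$, and put $y=\Delta_ix$, $a=f(x)$, $b=f(y)$. We write $\theta_j$ for $\theta_j(f)$, and functions without an argument are evaluated at $x$. Choose $\rho$ so that $H$ and $\ell_\rho$ agree at $(Qf(x),Qf(y))$, and let
\[\sigma=\phi_i\,\big(H(a,b)-\ell_\rho(a,b)\big)\geq0.\]
By linearity of $\ell_\rho$,
\begin{equation}\label{expand}
\theta_i(Qf)=\theta_i-\sigma+\frac1\Lambda\sum_jI_j,\qquad
I_j=\phi_i\,\ell_\rho\big((\phi_j\nabla_jf)(x),(\phi_j\nabla_jf)(y)\big).
\end{equation}

A) If $j\not\sim i$, then (\ref{comm}) and $\ell_\rho\leq H$ give
\[I_j=\phi_j\phi_i\big[\ell_\rho(f(\Delta_jx),f(\Delta_i\Delta_jx))-\ell_\rho(a,b)\big]\leq\phi_j\nabla_j\theta_i+M\sigma.\]

B) Let $j\sim i$. For $z,z'>0$ and either sign,
\[(\pm2\rho-\rho^2)(z'-z)=\ell_{\pm\rho}(z,z')+2\rho^2z\leq H(z,z')+2\rho^2z.\]
We use the minus sign for $(a,f(\Delta_jx))$ and the plus sign for $(b,f(\Delta_jy))$. By (\ref{square}) we also have $\phi_i\rho^2(a+b)\leq2\theta_i+2\sigma$. Therefore
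\[I_j\leq\phi_i\big[\theta_j(x)+\theta_j(y)+2M\rho^2(a+b)\big]\leq\phi_i\nabla_i\theta_j+2M\theta_j+4M(\theta_i+\sigma).\]

After these bounds are inserted in (\ref{expand}), the coefficient of $\sigma$ is at most $-1+4NM/\Lambda<0$, and we drop this term. Now sum over $i$. As $\sim$ is symmetric, the terms $\phi_j\nabla_j\theta_i$ from (A) and $\phi_i\nabla_i\theta_j$ from (B) add up to $\Ge\Theta(f)$. The terms $2M\theta_j+4M\theta_i$ add up to at most $6\kappa\Theta(f)$.
\end{proof}

By iteration, $\Theta(Q^lf)\leq(Q+6\kappa/\Lambda)^l\Theta(f)$. Together with the convexity of $H$, this yields the sweeping out relation
\begin{equation}\label{sweep}
\Theta(P_uf)\leq\sum_{l\geq0}p_l(\Lambda u)\Theta(Q^lf)\leq e^{6\kappa u}P_u\Theta(f).
\end{equation}

\subsection{proof of Theorem \ref{thmUp}:}
Put $a_n=Q^nf(x)$ and $\mathcal E=P_t(\Gamma(f,f)/f)(x)$. Conditioning on the number of steps gives
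\[\Ent_{\pi_t(x,\cdot)}f=\underbrace{\Ent_{p(\Lambda t)}a}_{=:\mathbf I}+\underbrace{\sum_np_n(\Lambda t)\Ent_{Q^n(x,\cdot)}f}_{=:\mathbf{II}}.\]
Two applications of the Cauchy--Schwarz inequality show that
\[\frac{(a_{n+1}-a_n)^2}{a_n}\leq\frac1{\Lambda^2}Q^n\Big(\frac{(\Ge f)^2}f\Big)(x)\leq\frac{2NM}{\Lambda^2}Q^n\Big(\frac{\Gamma(f,f)}f\Big)(x).\]
So $\mathbf I\leq\frac25t\mathcal E$ by (\ref{BL}).

One step of $Q$ from $y$ selects neuron $i$ with probability $\phi_i(y)/\Lambda\in[\delta/\Lambda,1/10]$, and no neuron with probability at least $4/5$. We apply (\ref{DSC}) to this selection, and bound the variance by the mean square distance to $\sqrt{g(y)}$. With $\eta=\frac54\log(\Lambda/\delta)$, we get
\[\Ent_{Q(y,\cdot)}g\leq\frac\eta\Lambda\Theta(g)(y).\]
Telescoping the entropy over $n$ steps then gives
\[\Ent_{Q^n(x,\cdot)}f\leq\frac\eta\Lambda\sum_{k+l=n-1}Q^k\Theta(Q^lf)(x).\]
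Now $p_{k+l+1}(\Lambda t)=\Lambda\int_0^tp_k(\Lambda(t-u))p_l(\Lambda u)\,du$. Hence (\ref{sweep}) and (\ref{compare}) imply
\[\mathbf{II}\leq\eta\int_0^tP_{t-u}\Big(\sum_lp_l(\Lambda u)\Theta(Q^lf)\Big)(x)\,du\leq2\eta te^{6\kappa t}\mathcal E.\]
As $\Lambda/\delta\geq10$, we have $\frac25+2\eta\leq3\log(\Lambda/\delta)$, and the theorem follows. \qed

\subsection{proof of Corollary \ref{corP}:}
The first assertion follows from (\ref{sweep}) and (\ref{compare}). Taking $f=1+\epsilon g$ in (\ref{sweep}) and letting $\epsilon\to0$ gives $\Gamma(P_ug,P_ug)\leq e^{6\kappa u}P_u\Gamma(g,g)$. We insert this in the identity $P_tg^2-(P_tg)^2=2\int_0^tP_{t-u}\Gamma(P_ug,P_ug)\,du$. \qed

\section{the network on the line.}\label{secLine}

In this section $d=1$ and the neurons are labelled $1,\dots,N$. We put $K=\lfloor m/w\rfloor$. The letter $C$ denotes constants that depend only on $t,\delta,M,K$.

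\subsection{Technical results.}
We run the process from a point of $D$ up to a time $u\in(0,t]$. Being recurrent, the starting point is the outcome of a finite sequence of spikes in which every neuron takes part. We fix such a sequence and place it at distinct times $\leq0$. These spikes are called \emph{old}, and those in $(0,u)$ are called \emph{new}. When the starting point is written as $\Delta_ix$, its old spikes are those of $x$, at negative times, followed by a spike of $i$ at time $0$.

Let $\tau_k$ be the time of the last spike of $k$, old or new, with $\tau_k=-\infty$ for $k\notin\{1,\dots,N\}$. Then $X_u^1=0$ and
\begin{equation}\label{count}
X_u^{k+1}=w\min\big\{K,\ \#\{\text{spikes of $k$ after }\tau_{k+1}\}\big\}.
\end{equation}
In particular $X_u$ determines which of $\tau_k,\tau_{k+1}$ is larger. Let $n_k$ be the number of new spikes of $k$, and let $S=\{k:n_k\geq1\}$.

A \emph{train} is a set of new spikes. For each value of $(n_1,\dots,n_N)$ we take Lebesgue measure on the ordered spike times of each neuron. With respect to this measure the train has density
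\[q=\prod_kq_k,\qquad q_k=\exp\Big(-\int_0^u\phi(X^k_s)\,ds\Big)\prod_{s\text{ new spike of }k}\phi(X^k_{s-}).\]
The factor $q_k$ depends only on the spikes of $k-1$ and $k$. We shall modify trains in three ways.

\smallskip
(F1) \emph{Adding or deleting one spike, or changing the starting point from $x$ to $\Delta_kx$, multiplies $q$ by a number in $[B^{-1},B]$, where $B=\max\{M,1/\delta\}(M/\delta)^2e^{2Mt}$.}

Indeed, an extra spike of $k$ alters only the potentials of $k$ and $k+1$, each until its own next spike. So there is one extra spike factor, and at most two other spike factors and two exponentials change.

\smallskip
Call a spike of $k$ \emph{visible} if it is the last spike of $k$, or if it is among the last $K$ and comes after $\tau_{k+1}$. Deleting invisible spikes changes neither the set of visible spikes nor, by (\ref{count}), the configuration $X_u$. Thus $X_u$, $S$ and the $\tau_k$ are functions of the visible spikes. Call a neuron \emph{clean} if all its new spikes are visible. A clean neuron has $n_k\leq K$.

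\smallskip
(F2) \emph{If $F\geq0$ is a function of the visible spikes and $J$ is a set of neurons, then}
\[\E[F]\leq e^{Bt|J|}\,\E[F;\text{ all neurons of $J$ are clean}],\qquad\E[n_kF]\leq C\,\E[F;k\in S].\]

To see this, delete the invisible new spikes of the neurons concerned. By (F1), integrating over the positions of $l$ deleted spikes of one neuron costs at most $(Bt)^l/l!$. We sum over $l$, with the additional factor $K+l$ in the second inequality.

\smallskip
Call an interval $J=\{k_1,\dots,k_2\}$ \emph{free} if $\tau_{k_1-1}<\tau_{k_1}$ and $\tau_{k_2+1}<\tau_{k_2}$.

\smallskip
(F3) \emph{Let $J$ be free and $k_2$ clean. If the new spikes of $J$ are moved to later times in $(0,u)$, keeping their order, then $X_u$ and the visibility of every spike are unchanged.}

Indeed, the order within $J$ is kept, every spike of $k_1-1$ stays before $\tau_{k_1}$, and every new spike of $k_2$ stays after $\tau_{k_2+1}$.

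\smallskip
The first lemma says that a long free interval has spiked very recently.

\begin{lemma}\label{gap}
Let $\mathcal A$ be an event of the form $\{X_u=z,\ S=S_0\}$, and let $J\subset S_0$ be an interval that is free on $\mathcal A$. Then
\[\E\big[u-\max_{k\in J}\tau_k;\mathcal A\big]\leq\frac C{|J|}P(\mathcal A).\]
\end{lemma}

\begin{proof}
Let $\mathcal A'$ be the part of $\mathcal A$ on which $k_1$, $k_2$ and, if it exists, $k_2+1$ are clean. By (F2) we may replace $\mathcal A$ by $\mathcal A'$. There $q_{k_1}$ and $q_{k_2+1}$ lie in $[1/C,C]$. So it is enough to bound by $C/|J|$ the mean of $u-\max_J\tau_k$ under the probability with density proportional to
\[1_{\mathcal A'}\prod_{k\neq k_1,\,k_2+1}q_k.\]
Condition on the spikes outside $J$, and on the sequence of neurons that emit the $n\geq|J|$ new spikes in $J$. Let $s_1<\dots<s_n=\max_J\tau_k$ be the times of these spikes. The logarithm of the product is affine in $(s_1,\dots,s_n)$. Its slopes are at most $2M$ in absolute value, since a spike changes at most two intensities. By (F3) the indicator is nondecreasing for the coordinatewise order.

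Put $\sigma(s)=\int_0^se^{-2Mr}dr$ and $\sigma_l=\sigma(s_l)$. As $ds_l=e^{2Ms_l}d\sigma_l$, the density of $(\sigma_1,\dots,\sigma_n)$ is nondecreasing on the simplex $0<\sigma_1<\dots<\sigma_n<\sigma(u)$. Integrating over the ratios $\sigma_l/\sigma_n$, we find that $\sigma_n$ has a density $z^{n-1}G(z)$ on $(0,\sigma(u))$ with $G$ nondecreasing. The mean of $\sigma(u)-\sigma_n$ is therefore at most its value for constant $G$, which is $\sigma(u)/(n+1)$. Finally, $u-s_n\leq e^{2Mt}(\sigma(u)-\sigma_n)$.
\end{proof}

For $e=\pm1$, let $r_i^e$ be the largest $r\geq0$ such that
\[\tau_i<\tau_{i+e}<\dots<\tau_{i+re}.\]
It is a function of the final configuration.

\begin{lemma}\label{ratio}
For $x,y\in D$ and $0<u\leq t$,
\[\pi_u(\Delta_ix,y)\leq\frac tu\,C^{1+r_i^+(y)+r_i^-(y)}\,\pi_u(x,y).\]
\end{lemma}

\begin{proof}
Consider the trains that lead from $\Delta_ix$ to $y$. For all of them the interval $J=\{i-r_i^-,\dots,i+r_i^+\}$ is free.

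A) If the spike of $i$ at time $0$ is invisible, the same train leads from $x$ to $y$. By (F1) these trains contribute at most $B\pi_u(x,y)$.

B) Suppose that it is visible. By (F2), at the cost of a factor $e^{Bt|J|}$, we keep only the set $\mathcal B$ of such trains in which all of $J$ is clean. They have at most $K|J|$ new spikes in $J$. Move each of these from $s$ to $(s+u)/2$, and move the spike at time $0$ to any $s_0\in(0,u/2)$. That spike is visible, so (F3) applies with it counted as new. The resulting train leads from $x$ to $y$.

The original train and $s_0$ can be recovered from the resulting one, because $s_0$ is the only spike time of $J$ in $(0,u/2)$. The Jacobian is at least $2^{-K|J|}$. By (F1) the density is multiplied by at least $B^{-2K|J|-2}$. Hence
\[\pi_u(x,y)\geq\frac u2\,2^{-K|J|}B^{-2K|J|-2}P^{\Delta_ix}(\mathcal B).\qedhere\]
\end{proof}

The next lemma controls the length of a run by the carr\'e du champ near its tip. Put
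\[\gamma_v=\sum_{j:\,|j-v|\leq1}\frac{(\nabla_jf)^2}f.\]

\begin{lemma}\label{tip}
Fix $x\in D$, a neuron $i$, a sign $e$ and $f>0$. Write $r=r_i^e(X_u)$, $v=i+re$ and $g=u-\tau_v$. Then
\[\E^{\Delta_ix}[rf(X_u)]\leq C\,\E^{\Delta_ix}[f(X_u)]+C\,\E^{\Delta_ix}[g\,\gamma_v(X_u);r\geq1].\]
\end{lemma}

\begin{proof}
We write $\E$ for $\E^{\Delta_ix}$, and note that $\tau_i\geq0$. Fix $k\geq2$ such that $j=i+ke$ is a neuron. We first show that
\begin{equation}\label{peel}
\E[f(X_u);r=k]\leq C\,\E[g\,f(\Delta_jX_u);|r-k|\leq1].
\end{equation}
On $\{r=k\}$ we have $\tau_j>\tau_{j\pm1}$ and $\tau_{j-e}>0$. Let $\tau_j'$ be the time of the last but one spike of $j$. Call the train \emph{bad} if $e=-1$ and $0<\tau_j'<\tau_{j-1}<\tau_{j-2}$.

We begin by disposing of the bad trains. By (F2) we may assume that those of $j,j-1,j-2$ that exist are clean. In a bad train, $j-1$ then has a single new spike, and $j-2$ has no spike in $(0,\tau_{j-1})$. Replacing $\tau_{j-1}$ by $\tau_{j-1}/2$ therefore leaves $X_u$ unchanged. Next move every new spike of $j$ from $s$ to $(s+u)/2$. By (F3) with $J=\{j\}$, this preserves $X_u$ and keeps $j$ clean. The resulting train is not bad, since now $\tau_j'>u/2>\tau_{j-1}$. The map is injective, its Jacobian is at least $2^{-K-1}$, and it multiplies $q$ by at least $B^{-2K-2}$. So, up to a factor $C$, we may restrict the left hand side of (\ref{peel}) to trains that are not bad and in which $j$ is clean.

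From such a train $\omega$ delete the last spike of $j$, and call the result $\omega'$. The deleted spike comes after all the other spikes of $j-1,j,j+1$. Hence $X_u(\omega)=\Delta_jX_u(\omega')$. There are three cases.
\begin{itemize}
\item If $\tau_j'<\tau_{j-e}$, then $r(\omega')=k-1$.
\item If $\tau'_j>\tau_{j-e}$ and $e=1$, the spike at $\tau_j'$ is new, hence visible. So $\tau_j'>\tau_{j+1}$ and $r(\omega')=k$.
\item If $\tau'_j>\tau_{j-e}$ and $e=-1$, then $r(\omega')\in\{k,k+1\}$, because $\omega$ is not bad.
\end{itemize}
In each case $|v(\omega')-j|\leq1$, so the deleted spike lies in $(u-g(\omega'),u)$. Integrating over its position and using (F1) proves (\ref{peel}).

Multiply (\ref{peel}) by $k$ and sum over $k\geq2$. On the right hand side $r\geq1$ and $k\leq2r$, and each value of $r$ occurs for at most three values of $k$. For $\epsilon>0$,
\[r\,f\circ\Delta_j\leq(r+\epsilon r^2)f+\frac{(\nabla_jf)^2}{\epsilon f}.\]
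Therefore
\[\E[rf(X_u)]\leq\E[f(X_u)]+C\,\E[g(r+\epsilon r^2)f(X_u)]+\frac C\epsilon\E[g\gamma_v(X_u);r\geq1].\]
When $r\geq1$, the $r$ neurons $i+e,\dots,v$ form a free interval contained in $S$, whose last spike is at $\tau_v$. By Lemma \ref{gap}, the middle term is at most $C\,\E[(1+\epsilon r)f(X_u)]$. We choose $\epsilon$ so that $C\epsilon=1/2$, and absorb the part containing $r$ in the left hand side.
\end{proof}

\subsection{proof of the upper bound of Theorem \ref{thmLat} for $d=1$:}
Fix $x_0\in D$ and put $\mathcal E=P_t(\Gamma(f,f)/f)(x_0)$. Let $\Psi(a,b)=b\log(b/a)-b+a$. Differentiating $P_{t-u}(P_uf\log P_uf)$ gives
\begin{equation}\label{entropy}
\Ent_{\pi_t(x_0,\cdot)}f=\int_0^tP_{t-u}\Big(\sum_i\phi_i\Psi\big(P_uf,(P_uf)\circ\Delta_i\big)\Big)(x_0)\,du.
\end{equation}
Let $x\in D$, $a=P_uf(x)$ and $b=P_uf(\Delta_ix)$. If $b\leq2a$, then $\Psi(a,b)\leq(b-a)^2/a\leq3H(a,b)$. If $b>2a$, then $b\leq6H(a,b)$, and the log-sum inequality and Lemma \ref{ratio} give
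\begin{align*}
\Psi(a,b)\leq b\log\frac ba&\leq\sum_yf(y)\pi_u(\Delta_ix,y)\log\frac{\pi_u(\Delta_ix,y)}{\pi_u(x,y)}\\
&\leq b\Big(C+\log\frac tu\Big)+C\,\E^{\Delta_ix}\big[(r_i^++r_i^-)f(X_u)\big].
\end{align*}
Denote by $F_{i,u}^e=g\gamma_v(X_u)1_{\{r\geq1\}}$ the variable in Lemma \ref{tip}. In both cases we obtain
\begin{equation}\label{split}
\Psi(a,b)\leq C\Big(1+\log\frac tu\Big)H(a,b)+C\sum_{e=\pm1}\E^{\Delta_ix}[F_{i,u}^e].
\end{equation}
Here $\kappa\leq3M$, so (\ref{sweep}) and (\ref{compare}) give $P_{t-u}\Theta(P_uf)(x_0)\leq C\mathcal E$. As $\log(t/u)$ is integrable, the first term of (\ref{split}) contributes at most $C\mathcal E$ to (\ref{entropy}).

For the second term, fix $e$ and run the process from $x_0$ up to time $t$. On $\{r_i^e\geq1\}$ the last spike of $v$ comes after every spike of $i$. So if $i$ spikes at time $t-u$, the variable $F_{i,u}^e$ of the path after that time equals the variable $F_{i,t}^e$ of the whole path. The compensation formula for the spikes of $i$, the Markov property and (F2) give
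\[\int_0^t\sum_x\pi_{t-u}(x_0,x)\phi_i(x)\E^{\Delta_ix}[F_{i,u}^e]\,du=\E^{x_0}[n_iF_{i,t}^e]\leq C\,\E^{x_0}[F_{i,t}^e;i\in S].\]
We sum over $i$ and group the terms by the tip. For a neuron $v$, let $\varrho_v$ be the number of $i\in S\setminus\{v\}$ with $i+er_i^e=v$. It is a function of $(X_t,S)$, and the neurons counted are $v-e,\dots,v-\varrho_ve$. If $\varrho_v\geq1$, the neurons $v,v-e,\dots,v-(\varrho_v-1)e$ form a free interval in $S$ whose last spike is at $\tau_v$. By Lemma \ref{gap},
\[\sum_i\E^{x_0}[F_{i,t}^e;i\in S]=\sum_v\E^{x_0}\big[\varrho_v(t-\tau_v)\gamma_v(X_t)\big]\leq C\sum_vP_t\gamma_v(x_0).\]
Since $\sum_v\gamma_v\leq6\Gamma(f,f)/(\delta f)$, this is at most $C\mathcal E$. Hence $\CC(t,x_0)\leq C$. \qed

\section{lower bounds.}\label{secLow}

\subsection{Technical results.}
For a vertex $v$ of a rooted tree, let $h_v$ be the number of its descendants, itself included. Independent uniform times attached to the vertices increase away from the root with probability $\prod_vh_v^{-1}$. This is the classical hook length formula. It follows by induction, since the root must carry the smallest time.

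\begin{lemma}\label{tree}
There is an absolute constant $C_0$ with the following property. For each $n=2\cdot4^r-1$, $r\geq0$, there is a tree $T\subset\{0,\dots,n-1\}\times\{0,\dots,2n-1\}$ with $2n$ vertices, rooted at $0$, such that:
\begin{enumerate}
\item[(i)] every child of $v$ is $v+e_1$ or $v+e_2$, and vertices of $T$ that are adjacent in $\Z^2$ are parent and child;
\item[(ii)] $T$ begins with the unbranched path $0,e_2,\dots,(n-1)e_2$, and its other vertices have second coordinate at least $n$;
\item[(iii)] $\prod_{v\in T}h_v\leq C_0^n\,n!$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define spanning trees $T_r$ of $\{0,\dots,2^r-1\}^2$ rooted at $0$, starting from a single vertex. To form $T_{r+1}$, put a copy of $T_r$ in each quarter of the square, and give each of the three roots $v\neq0$ a parent $v-e_1$ or $v-e_2$ in the square. This changes $h$ only at the ancestors of these three roots, and there are at most $3\cdot2^{r+1}$ of them. So $\Sigma_r=\sum_{v\in T_r}\log h_v$ satisfies
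\[\Sigma_{r+1}\leq4\Sigma_r+3\cdot2^{r+1}\log4^{r+1}.\]
It follows that $4^{-r}\Sigma_r$ is bounded.

Dilate $T_r$ by two and add the midpoints of its edges. The new tree has $n$ vertices and satisfies (i). Each $v\in T_r$ gives rise to at most two vertices, each with at most $2h_v$ descendants. So the product of the numbers of descendants is at most exponential in $n$. Translate this tree by $ne_2$ and attach the path in (ii). The path contributes the factor $(2n)!/n!\leq4^nn!$.
\end{proof}

The next lemma provides the test function. Its logarithm climbs to about $\log n!$ within $O(\log n)$ spikes, in such a way that the climb costs little in (\ref{MLS}).

\begin{lemma}\label{test}
Let $\nu=\pi_t(x,\cdot)$ and $\alpha\geq1$. Let $k$ be a function with values in $\{0,\dots,2n\}$ such that $k\circ\Delta_i\leq k+1$ for all $i$, and $k\circ\Delta_i=k$ for all but at most $\alpha n$ neurons. Suppose that
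\[\nu(k\geq n)\leq\frac{e^{\alpha n}}{n!},\qquad\nu(k=2n)\geq\frac{e^{-\alpha n}}{n!}.\]
Then $\CC(t,x)\geq c\log n$ for $n\geq n_0$, where $c>0$ and $n_0$ depend only on $\alpha$ and $M$.
\end{lemma}

\begin{proof}
Put $G=-\log\nu(k\geq n)$, so that $|G-\log n!|\leq\alpha n$. With $\lambda=6\alpha$ and $Z=(k-n)_+$, define
\[f=e^{\psi(Z)},\qquad\psi(z)=(1-2^{-z})G+\lambda z,\qquad Y=\nu\big(e^{\lambda Z}\mid k\geq n\big).\]
The hypotheses give $e^{4\alpha n}\leq Y\leq e^{\lambda n}$.

On $\{k<n\}$ we have $\Gamma(f,f)=0$. On $\{k\geq n\}$ we have $|\nabla_if|\leq e^{\psi(Z+1)}$. Since $2\psi(z+1)-\psi(z)=G+\lambda(z+2)$,
\begin{equation}\label{energy}
\nu\Big(\frac{\Gamma(f,f)}f\Big)\leq\frac12M\alpha n\,e^{2\lambda}\,Y.
\end{equation}

The values $Z\leq n/2$ contribute at most $e^{3\alpha n}\leq Y/2$ to $Y$. For large $n$ we have $2^{-n/2}G\leq\log2$, so $f\geq\frac12e^{G+\lambda Z}$ on $\{Z>n/2\}$. Hence
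\[\nu(f;Z>n/2)\geq Y/4,\qquad\nu(f)\leq1+Y\leq2Y.\]
On $\{Z>n/2\}$ we also have $f/\nu(f)\geq e^{G-\lambda n}/4$, which exceeds one for large $n$. Elsewhere we use $f\log(f/\nu(f))\geq-\nu(f)/e\geq-Y$. Thus
\[\Ent_\nu f\geq\frac Y4(G-\lambda n-\log4)-Y.\]
For large $n$ this is at least $\frac18Yn\log n$. Comparison with (\ref{energy}) proves the lemma.
\end{proof}

\subsection{proof of the lower bounds of Theorem \ref{thmLat}:}
We realise the process with independent Poisson processes of rate $M$ of candidate times, one for each neuron, carrying uniform marks in $[0,M]$. A candidate is a spike when its mark is at most the current intensity. This is always so when the mark is at most $\delta$.

If $x^{e_1}>0$, let $o=e_1$ and $R=\{y:y^{e_1}=0\}$. If $x^{e_1}=0$, let $o=0$ and $R=\{y:y^{e_1}>0\}$. The only input of $e_1$ is $0$. So in both cases $x\notin R$, a spike of $o$ always leads into $R$, and $R$ cannot be entered in any other way. It can be left only by a spike of the other neuron in $\{0,e_1\}$.

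For $\nu=\pi_t(x,\cdot)$ we get $\delta te^{-2Mt}\leq\nu(R)\leq1-e^{-Mt}$. The function $f=1+1_R$ therefore has entropy bounded below, while $\Gamma(f,f)/f\leq M$. So $\CC(t,x)\geq c(t,\delta,M)>0$. This settles $d=1$, and also any bounded range of $L$ when $d\geq2$.

Now let $d\geq2$. Take the largest $n=2\cdot4^r-1$ with $2n\leq L$, so that $L<14n$. Place the tree $T$ of Lemma \ref{tree} in the plane of $e_1,e_2$, with its root at $o$. Put $k(y)=0$ for $y\notin R$. For $y\in R$, let $k(y)$ be the number of $v\in T$ such that $y$ vanishes at every vertex other than $o$ of the tree path from $o$ to $v$.

A spike of $v\in T$ makes the potentials of its children positive, so it can add no vertex but $v$ to this count. A spike outside $T$ adds none. Hence $k\circ\Delta_i\leq k+1$. Only neurons in $T$ or adjacent to $T$ can change $k$, and there are at most $2n(2d+1)$ of them.

If $k(X_t)\geq n$, then $o$ has spiked, and the other vertices of the path in (ii) have potential zero. Each of them has thus spiked after the last spike of its parent. So these $n$ neurons have candidates in increasing order, and
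\[\nu(k\geq n)\leq\frac{(Mt)^n}{n!}.\]

Suppose next that in $[0,t]$ each vertex of $T$ has exactly one candidate, with mark at most $\delta$, that these candidates increase away from the root, and that no other neuron adjacent to $T$ has a candidate. Then $X_t\in R$, and $k(X_t)=2n$ by (i). By (iii) and the hook length formula,
\[\nu(k=2n)\geq e^{-2n(2d+1)Mt}\,\frac{(\delta t)^{2n}}{C_0^n\,n!}.\]
Lemma \ref{test} now applies with $\alpha=\alpha(t,d,\delta,M)$. Since $\log n\geq d^{-1}\log N-\log14$, the lower bound follows. Together with Theorem \ref{thmUp} and Section \ref{secLine}, this proves Theorem \ref{thmLat}. \qed

\subsection{proof of Proposition \ref{propExp}:}
Let $N=2n$ with $n$ even and large, and divide the neurons into $n$ sources and $n$ receivers. Source $j$ sends the weight $w_j$ to every receiver, where the $w_j\in(m/2,m]$ are distinct. There are no other synapses. We start from $x=0$. This is in $D$, because it is reached when all the sources spike and then all the receivers. A receiver at zero takes the weight of the next source that spikes, and keeps it until it spikes itself.

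Put $\epsilon=e^{-t}/2$. Let $f=2$ if some $w_j$ with $j$ even is held by at least $\epsilon n$ receivers, and $f=1$ otherwise. Let $U_j$ be the set of times in $[0,t]$ at which the next source spike is either by $j$ or later than $t$. Let $\mathcal G$ be the event that, in $[0,t]$,
\begin{itemize}
\item some source spikes;
\item more than $\epsilon n+1$ receivers do not spike;
\item for each $j$, fewer than $\epsilon n$ receiver spikes fall in $U_j$.
\end{itemize}

The first two conditions fail with exponentially small probability. For the third, note that the sources together spike at rate $n$. Outside an event of exponentially small probability, they spike at most $\lceil2nt\rceil$ times, and the interval after their last spike has length at most $\epsilon/4$. Among their first $\lceil2nt\rceil$ waiting times, let $Z_j$ be the sum of those that end with a spike of $j$. Then
\[\E e^{nZ_j/2}=(1+1/n)^{\lceil2nt\rceil}\leq e^{2t+1}.\]
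So $\max_j|U_j|>\epsilon/2$ has exponentially small probability. Given the spikes of the sources, the number of receiver spikes in $U_j$ is Poisson with mean $n|U_j|$. We conclude that $P(\mathcal G^c)\leq e^{-c'n}$ for some $c'=c'(t)>0$.

On $\mathcal G$, the weight of the first source to spike is held at time $t$ by more than $\epsilon n+1$ receivers. For any other source $j$, a receiver holding $w_j$ or $0$ has spiked in $U_j$, so there are fewer than $\epsilon n$ of them. Hence on $\mathcal G$ no single spike changes $f(X_t)$, and $f(X_t)=2$ exactly when the first source to spike is even. It follows that $P(f(X_t)=2)\to1/2$, so the entropy of $f$ is bounded below. On the other hand $P_t(\Gamma(f,f)/f)(0)\leq Ne^{-c'n}$. \qed

\end{document}
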